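\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\title{Explaining low-frequency geometry in Transformers\\ via truncating positional vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positional vectors in trained transformers tend to trace a low-dimensional curve. Song and Zhong explain this with a theorem: if the Gram matrix of the vectors has bounded mixed differences of order $m$, then $k$ low-frequency cosines approximate it at the rate $6/(8k)^m$. We give a short proof that truncates the vectors and never transforms their Gram matrix. It rests on three facts about the size $\tau_k$ of the discarded part: (1) the normalized error is at most $2\tau_k$, (2) Parseval's identity bounds $\tau_k$, and (3) for three or more unit vectors, $\tau_2\ge 1/3$. The original statement interchanges the position and frequency indices of the cosines, and we show that it is false if read literally. With the indices restored, we obtain the theorem with its stated hypotheses and constants, for all $k$ and $m$.
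\end{abstract}

\section{Introduction}

Hidden states of transformers carry information about the position of each token. \citet{song2023} isolate this information by averaging over input sequences, and they observe that the resulting \emph{positional basis} is close to low rank and dominated by low frequencies. Their Theorem~1 derives both properties from smoothness of the Gram matrix. This note gives a simpler proof.

We use their setting. The positional vectors $p_1,\ldots,p_T\in\R^d$ satisfy
\begin{equation}\label{eq:assume}
\norm{p_1}=\cdots=\norm{p_T}=1,\qquad p_1+\cdots+p_T=0,
\end{equation}
so that $T\ge2$. Put $P=[p_1,\ldots,p_T]\in\R^{d\times T}$ and $G=P^\top P$.

\subsection{A reflection-based measure of smoothness}

Set $p_{T+t}=p_{T+1-t}$ for $1\le t\le T$, and continue the sequence to all integers with period $2T$. Then $\tilde G_{t,t'}=\langle p_t,p_{t'}\rangle$ is the extended Gram matrix of Song and Zhong. Its mixed difference is
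\begin{equation}\label{eq:diff}
[\Delta^{(1,1)}\tilde G]_{t,t'}
=T^2\big(\tilde G_{t,t'}-\tilde G_{t-1,t'}-\tilde G_{t,t'-1}+\tilde G_{t-1,t'-1}\big),
\end{equation}
and $\Delta^{(m,m)}$ denotes this operation applied $m$ times.

\subsection{Notations}

The Euclidean norm is $\norm{\cdot}$. For matrices, $\norm{\cdot}_\op$, $\norm{\cdot}_\Fro$ and $\norm{\cdot}_{\max}$ are the operator norm, the Frobenius norm and the largest absolute entry. The basis vectors of the type-II discrete cosine transform (DCT) are
\begin{equation}\label{eq:dct}
f_s=\Big(\cos\frac{(s-1)(t-0.5)\pi}{T}\Big)_{1\le t\le T},\qquad s=1,\ldots,T,
\end{equation}
and $F_{\le k}=[f_1,\ldots,f_k]$ collects the $k$ lowest frequencies.

\section{Smoothness implies low rank and low frequency}

\begin{thm}[\citealp{song2023}, Theorem~1, with the indices as in \eqref{eq:dct}]\label{thm:main}
Assume \eqref{eq:assume}. For all integers $1\le k\le T$ and $m\ge1$, some $B\in\R^{k\times k}$ satisfies
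\begin{equation}\label{eq:main}
\frac1T\big\lVert G-F_{\le k}B(F_{\le k}B)^\top\big\rVert_\op
\le\frac{6}{(8k)^m}\norm{\Delta^{(m,m)}\tilde G}_{\max}.
\end{equation}
\end{thm}

The complete proof is in Section~\ref{sec:proof-main}. It bounds the Frobenius norm as well, and the matrix $B$ it constructs does not depend on $m$.

\subsection{Key idea: truncate the vectors}

The proof starts from one observation.
\begin{center}
\textit{The mixed difference of a Gram matrix is the Gram matrix of the differenced vectors.}
\end{center}
Hence $M=\norm{\Delta^{(m,m)}\tilde G}_{\max}$ controls the $m$-th difference of the sequence $(p_t)$. Expand this sequence in cosines, and let $\tau_k$ be the root mean square of the part with frequency at least $k$. For $T\ge3$, the whole argument is the chain
\begin{equation}\label{eq:chain}
\text{normalized error}\;\le\;2\tau_k\;\le\;6\,\tau_2\tau_k\;\le\;
6\cdot\frac{\sqrt M}{4^m}\cdot\frac{\sqrt M}{(2k)^m}.
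\end{equation}
The first bound is the triangle inequality. The second holds because a sequence of constant length cannot concentrate on the first cosine. The third comes from Parseval's identity.

\paragraph{What becomes unnecessary.}
The original argument applies a complex two-dimensional Fourier transform to $\tilde G$, sums by parts in both indices, and estimates three blocks of the transformed matrix. Its longest lemma then converts the remaining block into the Gram matrix of real cosine combinations. Our approximant has that form by construction, and one real expansion in one index replaces the other steps.

\subsection{On the printed statement: two indices are interchanged}\label{sec:index}

In place of \eqref{eq:dct}, the statement of Song and Zhong displays the vectors
\begin{equation}\label{eq:printed}
g_s=\Big(\cos\frac{(s-0.5)(t-1)\pi}{T}\Big)_{1\le t\le T},
\end{equation}
which come from the transposed DCT matrix. We take this to be an indexing slip. Their Section~3.2 specifies the type-II transform, and the calculation of Fourier coefficients in their Lemma~3 attaches the shift $0.5$ to the position, as in \eqref{eq:dct}. The next result shows that a correction is necessary.

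\begin{prop}\label{prop:counter}
Let $T\ge3$ and $p_t=\big(\cos\frac{2\pi(t-1)}{T},\,\sin\frac{2\pi(t-1)}{T}\big)^\top$ for $1\le t\le T$. Then \eqref{eq:assume} holds and $\norm{\Delta^{(1,1)}\tilde G}_{\max}\le4\pi^2$. For fixed $k\ge2$ and $H=[g_1,\ldots,g_k]$,
\[
\liminf_{T\to\infty}\ \inf_{B\in\R^{k\times k}}\
\frac1T\big\lVert G-HB(HB)^\top\big\rVert_\op\ge\frac{1}{\pi\sqrt{k+1}}.
\]
\end{prop}

For $m=1$, the literal statement would bound this error by $3\pi^2/k$. At $k=10^4$ that bound is below $0.003$, while the lower bound is above $0.003$. Since the two rates in $k$ differ, no change of constants repairs it.

\section{Related work}

The closest work is \citet{song2023}, which contains the only earlier argument for Theorem~\ref{thm:main} that we know. The reflection and the plan of discarding high frequencies are theirs. Their derivation of the constant cannot be reused as written. Their Lemma~2 asserts in particular that $1/(2N\sin(\pi/N))\le1/8$ for $N\ge4$, although this quantity exceeds $1/(2\pi)$. Their proof also scales differences by $2T$, where the statement scales them by $T$. We recover the stated constant from the unit-norm assumption.

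Our tools are classical. The DCT is due to \citet{ahmed1974}, and \citet{strang1999} explains its relation to reflections and difference operators. Step~2 below is the usual Fourier proof of a discrete Wirtinger inequality; see \citet{schoenberg1950} and \citet{fan1955} for these inequalities, and \citet{kwong2021} for higher orders. Working with a square root of a smooth positive definite kernel is familiar from the study of eigenvalue decay \citep{reade1983}. What we add is the use of these tools for this theorem, the bound in Step~3, and the counterexample.

More recently, \citet{karkada2026} and \citet{cirrincione2026} have related sinusoidal representations to exact or approximate translation symmetry of language statistics. Theorem~\ref{thm:main} assumes no such symmetry.

\section{Limitations}

We prove the theorem for the vectors \eqref{eq:dct}, since it is false for \eqref{eq:printed}. Like the original, our result takes smoothness as given and does not explain why training produces it. The second theorem of Song and Zhong, on kernel factorization, is independent of the first and is not treated here.

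\appendix

\section{Proofs for theoretical results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Write $M=\norm{\Delta^{(m,m)}\tilde G}_{\max}$, and let $\E$ be the average over $t=1,\ldots,2T$. For any phases $\phi_j$, the sequences
\begin{equation}\label{eq:orth}
1\quad\text{and}\quad\sqrt2\cos(j\pi t/T+\phi_j),\qquad 1\le j<T,
\end{equation}
are orthonormal under $\E$. This follows from the product-to-sum formula, because $\E\cos(\ell\pi t/T+\phi)=0$ for integers $0<|\ell|<2T$.

The sequences $c_j(t)=\sqrt2\cos(j(t-0.5)\pi/T)$ have the same period and reflection symmetry as $p_t$. For sequences with this symmetry, $\E$ equals the average over $t=1,\ldots,T$. Thus $1,c_1,\ldots,c_{T-1}$ restrict to an orthogonal basis of $\R^T$. As $\E p_t=0$, we have for every integer $t$
\[
p_t=\sum_{j=1}^{T-1}c_j(t)\,a_j,\qquad\text{where } a_j=\E[c_j(t)\,p_t]\in\R^d.
\]
Define $\tau_k=\big(\sum_{j=k}^{T-1}\norm{a_j}^2\big)^{1/2}$. Then $\tau_1^2=\E\norm{p_t}^2=1$ and $\tau_T=0$.

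\paragraph{Step 1: the tail bounds the error.}
Let $A=\sqrt2\,[0,a_1,\ldots,a_{k-1}]\in\R^{d\times k}$, $Q=AF_{\le k}^\top$ and $B=(A^\top A)^{1/2}$, so that $Q^\top Q=F_{\le k}B(F_{\le k}B)^\top$. Column $t$ of $Q$ is $\sum_{1\le j<k}c_j(t)a_j$. By orthonormality, $\norm{P-Q}_\Fro=\sqrt T\,\tau_k$ and $\norm{Q}_\Fro\le\norm{P}_\Fro=\sqrt T\,\tau_1$. Therefore
\begin{equation}\label{eq:step1}
\frac1T\norm{G-Q^\top Q}_\op
\le\frac1T\norm{P^\top(P-Q)+(P-Q)^\top Q}_\Fro\le2\tau_1\tau_k=2\tau_k.
\end{equation}

\paragraph{Step 2: smoothness bounds the tail.}
Let $Dx_t=T(x_t-x_{t-1})$. By \eqref{eq:diff} and bilinearity, $[\Delta^{(m,m)}\tilde G]_{t,t'}=\langle D^mp_t,D^mp_{t'}\rangle$. The identity
\[
\cos x-\cos(x-\theta)=2\sin(\theta/2)\cos\big(x+(\pi-\theta)/2\big)
\]
shows that $D$ shifts the phase of the $j$-th cosine in \eqref{eq:orth} and multiplies it by $\lambda_j=2T\sin(j\pi/(2T))$. Orthonormality holds for all phases, so
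\begin{equation}\label{eq:parseval}
\sum_{j=1}^{T-1}\lambda_j^{2m}\norm{a_j}^2=\E\norm{D^mp_t}^2\le M.
\end{equation}
Since $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we have $\lambda_j\ge2j$. Hence
\begin{equation}\label{eq:step2}
\tau_k\le\sqrt M/(2k)^m\qquad\text{for all }1\le k\le T.
\end{equation}

\paragraph{Step 3: unit norms give the constant.}
Suppose $T\ge3$. The number $\lambda_1=2T\sin(\pi/(2T))$ increases with $T$ and equals $3$ at $T=3$. Since $\norm{p_t}=1$ and the sine has total variation $2$ on $[0,\pi]$,
\[
\norm{a_1}\le\frac1T\sum_{t=1}^T|c_1(t)|
=\frac{\sqrt2}{\lambda_1}\sum_{t=1}^T\Big|\sin\frac{t\pi}{T}-\sin\frac{(t-1)\pi}{T}\Big|
\le\frac{2\sqrt2}{3}.
\]
Thus $\tau_2^2=1-\norm{a_1}^2\ge1/9$. Applying \eqref{eq:step2} at $2$ and at $k$ gives
\[
2\tau_k\le6\,\tau_2\tau_k\le\frac{6M}{(8k)^m}.
\]
If $T=2$, then $\tau_1=1$, $\tau_2=0$, and \eqref{eq:parseval} reads $8^m\le M$, so again $2\tau_k\le6M/(8k)^m$. Together with \eqref{eq:step1}, this proves \eqref{eq:main}. \qed

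\begin{rmk}
For centered vectors of arbitrary lengths, Steps~1 and~2 alone bound the error by $2\tau_1\tau_k\le2M/(4k)^m$. If differences are scaled by $2T$, as in the original proof, then $M$ is replaced by $M'=4^mM$ and this bound reads $2M'/(16k)^m$. Under that convention Step~3 can be omitted.
\end{rmk}

\begin{rmk}
With the scaling \eqref{eq:diff}, any proof of \eqref{eq:main} must use the unit norms. Take $T=3$, $k=2$ and the centered scalars $p_t=\lambda_1^{-m}c_1(t)+\lambda_2^{-m}c_2(t)$, where $\lambda_1=3$ and $\lambda_2=3\sqrt3$. Then $|D^mp_t|\le2\sqrt2$, so $M\le8$. Since $c_2^\top F_{\le2}=0$, the normalized error is at least $c_2^\top Gc_1/T^2=(9\sqrt3)^{-m}$ for every $B$. As $9\sqrt3<16$, this exceeds $6M/16^m$ for large $m$.
\end{rmk}

\subsection{Proof of Proposition~\ref{prop:counter}}

The $p_t$ are the vertices of a regular polygon on the unit circle, so \eqref{eq:assume} holds. Consecutive terms of the reflected sequence are at distance at most $2\pi/T$. Hence $\norm{Dp_t}\le2\pi$ and $\norm{\Delta^{(1,1)}\tilde G}_{\max}\le4\pi^2$.

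The two rows of $P$ are orthogonal and have squared norm $T/2$. So the unit vector $u=\sqrt{2/T}\,\big(\cos(2\pi(t-1)/T)\big)_{t\le T}$ satisfies $Gu=(T/2)u$. Applying the error matrix to $u$ gives, for every $B$,
\begin{equation}\label{eq:lower}
\frac1T\norm{G-HB(HB)^\top}_\op\ge\frac12\,\delta_T,
\qquad\text{where }\delta_T=\dist\big(u,\mathrm{span}(g_1,\ldots,g_k)\big).
\end{equation}

In $L^2[0,1]$, put $h(x)=\sqrt2\cos(2\pi x)$ and $e_s(x)=\sqrt2\cos(\omega_sx)$, where $\omega_s=(s-0.5)\pi$. The functions $e_1,e_2,\ldots$ are orthonormal. The inner products among $u$ and the vectors $\sqrt{2/T}\,g_s$, $s\le k$, are Riemann sums for those among $h$ and $e_1,\ldots,e_k$. The limiting Gram matrix of the spanning vectors is the identity, so $\delta_T$ converges to $\delta=\dist(h,\mathrm{span}(e_1,\ldots,e_k))$. For $s\ge3$, direct integration gives
\[
|\langle h,e_s\rangle|=\frac{2\omega_s}{\omega_s^2-4\pi^2}\ge\frac{2}{\pi s}.
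\]
By Bessel's inequality,
\[
\delta^2\ge\sum_{s>k}|\langle h,e_s\rangle|^2
\ge\frac4{\pi^2}\sum_{s>k}\frac1{s^2}\ge\frac{4}{\pi^2(k+1)}.
\]
Letting $T\to\infty$ in \eqref{eq:lower} completes the proof. \qed

\end{document}
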